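# Language identification and computable numberings: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Sharma showed that a collection of recursively enumerable languages is identifiable in the limit from positive data exactly when it has an effectively subdiscrete numbering. Such a numbering is 1–1 on infinite languages, is finite-to-one on finite languages, and admits a recursive discrimination function.

This paper gives a short, self-contained proof of their theorem. A single recursion on binary strings supplies both the indices of the numbering and the discrimination function. No normal form for learning machines and no other result of learning theory is assumed. One further step makes the numbering 1–1 on all languages.

## 1 Introduction

In Gold's model [7], a machine reads the elements of a recursively enumerable (r.e.) language in an arbitrary order and conjectures a grammar after each one. It identifies the language if its conjectures always settle on a single correct grammar. A collection of languages is identifiable if one machine identifies all its members.

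For the corresponding problem about computable functions, Freivalds, Kinber, and Wiehagen [4] described the identifiable collections without reference to machines. They are the collections contained in a 1–1 computable numbering for which a recursive test, called a discrimination function, rules out all but finitely many indices for each target. Jain and Sharma [8] obtained an analogue for languages, the equality **TxtEx** = **Esd**. They presented it as a partial answer, and their numbering may repeat finite languages.

Most of their proof is spent building a numbering from a machine. The machine is first put into Fulk's order independent and rearrangement independent normal form [6]. An index then consists of a proposed least locking sequence together with evidence against all smaller sequences. Each index undergoes four initial tests and two continuing ones. An index that fails a continuing test is completed by a recursion over the earlier such indices, and the discrimination property is checked in five cases.

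We prove the same theorem without comparing locking sequences. We run the argument of L. Blum and M. Blum [2] for the existence of a locking sequence along all branches of the binary tree, and mark the nodes where it forces a mind change. These nodes are the indices. Any machine can be used as given, each index undergoes one test, and an index that fails adds one number to its language and stops. The last marked node on the characteristic sequence of a language accounts for both uniqueness and discrimination.

Two ideas are retained from [8]: an index fixes an initial segment of its language, and a failed index is cut off to a finite set. Our proof of the converse is a streamlined form of theirs. Li, Han, Jiang, and Gao [11] simulate a related chain of extensions on finite samples, for the different problem of language generation. Characterizations of identifiability for indexed families are due to Angluin [1] and to de Jongh and Kanazawa [3].

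We also remove the repetition of finite languages, using padding in the manner of Friedberg [5] and Kummer [10]. The closest result here is that of Jain and Stephan [9], who showed that every identifiable collection can be identified in some 1–1 numbering of all r.e. languages. That statement involves no discrimination function, and we do not use it.

Sections 2 and 3 fix notation and the learning model. Section 4 contains the whole proof of the Jain–Sharma theorem, and Section 5 gives the 1–1 refinement. The separate result of [8] on learning with additional information is not treated.

## 2 Notation

We write $N=\{0,1,2,\ldots\}$ and $N_m=\{x\in N\mid x\le m\}$. The finite set with canonical index $x$ is $D_x$, and $\triangle$ is symmetric difference. We take $\max(\emptyset)=0$ and $\min(\emptyset)=\infty$. The letter $L$ stands for an r.e. subset of $N$, and $\mathcal L$ for a collection of such sets.

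A *numbering* is a partial computable function $\psi$ of two arguments. We put $W_i^\psi=\{x\mid \psi(i,x)\text{ is defined}\}$, call $i$ a *$\psi$-grammar* for this set, and let $\mathcal C_\psi=\{W_i^\psi\mid i\in N\}$. The finite part of $W_i^\psi$ enumerated in $t$ steps is $W_{i,t}^\psi$. Every uniformly r.e. sequence of sets has the form $(W_i^\psi)_{i\in N}$. For a fixed acceptable numbering we drop the superscript and speak simply of grammars. For each $\psi$ there is then a recursive $c$ with $W_{c(i)}=W_i^\psi$ for all $i$.

The letters $\alpha,\beta$ denote finite binary strings. The length of $\alpha$ is $|\alpha|$, and
$$S_\alpha=\{x<|\alpha| \mid \alpha(x)=1\}.$$
We call $\alpha$ a *prefix* of a set $X\subseteq N$ if $S_\alpha=\{x\in X\mid x<|\alpha|\}$.

## 3 Preliminaries

A *text* is an infinite sequence over $N\cup\{\#\}$, where $\#$ is a pause symbol. The letters $\sigma,\tau$ denote finite sequences over the same alphabet, and $\sigma\tau$ is their concatenation. The *content* of a sequence is the set of numbers occurring in it. A text *for* $L$ is one with content $L$. The first $t$ entries of a text $T$ form the sequence $T[t]$.

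A *learning machine* is a total computable map from finite sequences to $N$.

**Definition 1** [7] A machine $\mathbf M$ *identifies* $L$ if, for every text $T$ for $L$, there is an $i$ with $W_i=L$ such that $\mathbf M(T[t])=i$ for all large $t$. We write $\mathcal L\in\mathbf{TxtEx}$ if some machine identifies every member of $\mathcal L$.

## 4 A Characterization of TxtEx

The next two definitions are those of Jain and Sharma, with their numbering of the clauses.

**Definition 2** [8] A finite set $D$ is *$a$-partial consistent* with $L$ if $D\subseteq L$ and $D\cap N_m=L\cap N_m$, where $m=\min(\{\max(D),a\})$.

**Definition 3** [8] A numbering $\psi$ is *effectively subdiscrete* for $\mathcal L$ if it has these properties.

1. $\mathcal L\subseteq\mathcal C_\psi$.
2. Each infinite language in $\mathcal C_\psi$ has exactly one $\psi$-grammar.
3. Infinite languages outside $\mathcal C_\psi$ have no $\psi$-grammar.
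4. Each finite language has finitely many $\psi$-grammars.
5. There is a total recursive $d$ such that, for every nonempty $L\in\mathcal L$:

   5a. some $\psi$-grammar $k$ for $L$ satisfies $D_{d(k)}=L\cap N_{\max(D_{d(k)})}$;

   5b. for some $n_L\in L$, only finitely many $j$ are such that $L\cap N_{n_L}\subseteq W_j^\psi$ and $D_{d(j)}$ is $n_L$-partial consistent with $L$.

We write $\mathcal L\in\mathbf{Esd}$ if such a numbering exists.

Clause 3 holds for every numbering, by the definition of $\mathcal C_\psi$.

**Theorem 1** [8] $\mathbf{TxtEx}=\mathbf{Esd}$.

PROOF. We begin with $\mathbf{TxtEx}\subseteq\mathbf{Esd}$. Let $\mathbf M$ identify every member of $\mathcal L$.

A *node* is a binary string containing a 1. The nodes $0^n1$ are *roots*. Every other node $\alpha$ has a parent node $\alpha^-$, obtained by deleting its last bit. We attach to each node an input $\sigma_\alpha$ for $\mathbf M$, with content inside $S_\alpha$. This input grows only when $\mathbf M$ can be made to change its mind.

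> **Definition of $\sigma_\alpha$ and of the marked nodes**
>
> If $\alpha$ is a root, mark it and let $\sigma_\alpha$ be empty. Otherwise look for a sequence $\tau$ with
> $$|\tau|\le|\alpha|,\qquad \mathrm{content}(\tau)\subseteq S_\alpha,\qquad \mathbf M(\sigma_{\alpha^-}\tau)\ne\mathbf M(\sigma_{\alpha^-}).$$
> If there is one, take the first, mark $\alpha$, and let $\sigma_\alpha$ be $\sigma_{\alpha^-}\tau$ followed by the elements of $S_\alpha$ in increasing order. If there is none, leave $\alpha$ unmarked and let $\sigma_\alpha=\sigma_{\alpha^-}$.

Each search is finite. Hence $\sigma_\alpha$ is computable from $\alpha$, and the marked nodes form a recursive set. This set is infinite because it contains the roots.

Call $\alpha$ *final for* a set $X$ if $\alpha$ is a marked prefix of $X$ and no marked proper extension $\beta$ of $\alpha$ has $S_\beta\subseteq X$. Such an $\alpha$ is the longest marked prefix of $X$. Thus *a set has at most one final node*.

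**Claim 1** *Every nonempty $L\in\mathcal L$ has a final node $\alpha$, and $W_{\mathbf M(\sigma_\alpha)}=L$.*

PROOF. Exactly one root is a prefix of $L$, so $L$ has a marked prefix. If it had infinitely many, the sequences attached to them would form a chain whose union is a text for $L$ on which $\mathbf M$ changes its mind infinitely often. So $L$ has a longest marked prefix $\alpha$.

All longer prefixes of $L$ are unmarked and carry the sequence $\sigma_\alpha$. Every $\tau$ with content inside $L$ is tried at the sufficiently long ones. Therefore
$$\mathbf M(\sigma_\alpha\tau)=\mathbf M(\sigma_\alpha)\quad\text{whenever }\mathrm{content}(\tau)\subseteq L.\tag{1}$$
Giving $\mathbf M$ the sequence $\sigma_\alpha$ followed by a text for $L$ shows that $W_{\mathbf M(\sigma_\alpha)}=L$.

Suppose that some marked proper extension $\beta$ of $\alpha$ has $S_\beta\subseteq L$, and take a shortest one. The nodes strictly between $\alpha$ and $\beta$ are unmarked, so $\sigma_{\beta^-}=\sigma_\alpha$. The sequence $\tau$ that caused $\beta$ to be marked then contradicts (1). □

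For each marked $\alpha$, put
$$V_\alpha=S_\alpha\cup\{x\in W_{\mathbf M(\sigma_\alpha)}\mid x\ge|\alpha|\}.$$
The language of $\alpha$ copies $V_\alpha$ for as long as $\alpha$ appears to be final for it.

> **Definition of $U_\alpha$**
>
> Enumerate $S_\alpha$. Then enumerate $V_\alpha$, while searching in parallel for a marked proper extension $\beta$ of $\alpha$ with $S_\beta\subseteq V_\alpha$. If one is found, call $\alpha$ *refuted*, enumerate the number $|\alpha|$, and stop.

The sets $U_\alpha$ are uniformly r.e., and the definition gives three facts at once.

(a) $\alpha$ is a prefix of $U_\alpha$.

(b) If $\alpha$ is never refuted, then $U_\alpha=V_\alpha$ and $\alpha$ is final for this set.

(c) If $\alpha$ is refuted, then $U_\alpha$ is finite and contains $|\alpha|$.

List the marked nodes effectively and without repetition as $\alpha_1,\alpha_2,\ldots$. Define $\psi$ and $d$ by
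$$W_0^\psi=D_{d(0)}=\emptyset,\qquad W_i^\psi=U_{\alpha_i},\quad D_{d(i)}=S_{\alpha_i}\quad(i\ge1).$$

**Claim 2** *$\psi$ satisfies clauses 1–4.*

PROOF. The empty set has the single $\psi$-grammar 0. If $L\in\mathcal L$ is nonempty and $\alpha$ is its final node, then $V_\alpha=L$ by Claim 1. So $\alpha$ is never refuted and $U_\alpha=L$. This gives clause 1.

Now let $X$ be any nonempty set. By (b), at most one unrefuted $\alpha$ has $U_\alpha=X$. By (c), a refuted $\alpha$ has $U_\alpha=X$ only if $X$ is finite and $|\alpha|\in X$, which leaves finitely many choices of $\alpha$. This gives clauses 2 and 4. □

**Claim 3** *$d$ satisfies clause 5.*

PROOF. Let $L\in\mathcal L$ be nonempty and let $k$ be a $\psi$-grammar for $L$. By (a), the node $\alpha_k$ is a prefix of $L$, which gives 5a.

For 5b, let $\alpha$ be final for $L$ and put $n_L=\max(S_\alpha)$. Then $n_L\in L$ and $L\cap N_{n_L}=S_\alpha$. Suppose $j$ meets the two conditions in 5b. Then $j\ne0$, and for $\beta=\alpha_j$ we have $S_\alpha\subseteq W_j^\psi$ and $S_\beta\subseteq L$.

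If $|\beta|>|\alpha|$, then (a) gives $S_\alpha\subseteq S_\beta\subseteq L$. Since $\alpha$ is a prefix of $L$, it follows that $\beta$ properly extends $\alpha$, contrary to finality. Hence $|\beta|\le|\alpha|$, and there are only finitely many such $j$. □

We turn to $\mathbf{Esd}\subseteq\mathbf{TxtEx}$. Let $\psi$ and $d$ now be any witnesses for $\mathcal L\in\mathbf{Esd}$. Write $E_j=D_{d(j)}$, and let $c$ be recursive with $W_{c(j)}=W_j^\psi$. The machine below uses $d$ to narrow its choice and then takes the grammar that agrees longest with the data.

> **Definition of $\mathbf M'(T[t])$**
>
> Let $X_t=\mathrm{content}(T[t])$ and $a_t(j)=\min(W_{j,t}^\psi\,\triangle\,X_t)$. Call $j\le t$ a *candidate at time $t$* if
> $$a_t(j)>j\qquad\text{and}\qquad E_j=X_t\cap N_{\max(E_j)}.$$
> If $X_t=\emptyset$ or there is no candidate, output a fixed grammar for $\emptyset$. Otherwise select the least candidate $j$ among those with the largest value of $a_t(j)$, and output $c(j)$.

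**Claim 4** *$\mathbf M'$ identifies every $L\in\mathcal L$.*

PROOF. This is immediate for $L=\emptyset$. Let $L$ be nonempty, let $T$ be a text for $L$, and take $k$ and $n_L$ from clause 5. Consider only times $t$ so late that $L\cap N_{n_L}\subseteq X_t$.

Every candidate $j>n_L$ meets the two conditions in 5b. Indeed, $a_t(j)>n_L$ gives $L\cap N_{n_L}\subseteq W_j^\psi$. Also $E_j\subseteq X_t\subseteq L$, and these three sets agree up to $\min(\{\max(E_j),n_L\})$. So all candidates lie in one finite set $F$, independent of $t$.

If $W_j^\psi\ne L$, then $a_t(j)$ is eventually equal to the finite number $\min(W_j^\psi\triangle L)$. If $W_j^\psi=L$, then $a_t(j)\to\infty$. Hence for all large $t$ the index $k$ is a candidate, by 5a, and $a_t(k)>a_t(j)$ for every $j\in F$ with $W_j^\psi\neq L$. From then on only $\psi$-grammars for $L$ are selected.

If $L$ is infinite, clause 2 says that $k$ is the only such grammar. If $L$ is finite, then eventually $W_{j,t}^\psi=X_t=L$ for every $\psi$-grammar $j\in F$ for $L$. For large $t$ these grammars all have $a_t(j)=\infty$, and which of them are candidates no longer depends on $t$. In either case the selection converges. □

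Both inclusions are now established. ∎

## 5 A Characterization of TxtEx with 1–1 Numberings

In the numbering built above, every repetition involves a refuted node. To remove the repetitions, we reserve a different finite set for each refuted node and make the other nodes avoid the reserved sets.

**Theorem 2** *$\mathcal L\in\mathbf{TxtEx}$ if and only if some numbering $\psi$ is effectively subdiscrete for $\mathcal L$ and satisfies $W_i^\psi\ne W_j^\psi$ whenever $i\ne j$.*

PROOF. Sufficiency is contained in Theorem 1. For necessity, keep $\mathbf M$, the marked nodes $\alpha_1,\alpha_2,\ldots$, and the sets $V_\alpha$ from its proof.

Enumerate $V_\alpha$ uniformly in stages $S_\alpha=V_{\alpha,0}\subseteq V_{\alpha,1}\subseteq\cdots$, adding at most one element per stage. Say that $\alpha$ is *refuted at stage $s$* if $s$ is least such that some marked proper extension $\beta$ of $\alpha$ has $|\beta|\le s$ and $S_\beta\subseteq V_{\alpha,s}$. This relation is decidable, and it holds for some $s$ exactly when $\alpha$ is refuted.

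If $\alpha=\alpha_i$ is refuted at stage $s$, form $G_\alpha$ from $V_{\alpha,s}$ by adding the least missing numbers $\ge|\alpha|$ until the cardinality is $2^i3^{|\alpha|+s}$. This is possible because $V_{\alpha,s}$ has at most $|\alpha|+s$ elements. Call the sets $G_\alpha$ *reserved*.

The cardinality of a reserved set is even and determines $i$ and $s$. Consequently different nodes have different reserved sets, and one can decide from a canonical index whether a finite set is reserved.

> **Definition of $U'_\alpha$**
>
> For $s=0,1,2,\ldots$ do the following. If $\alpha$ is refuted at stage $s$, enumerate $G_\alpha$ and stop. Otherwise enumerate $V_{\alpha,s}$, provided that it is not reserved.

The marked nodes $\alpha$ with $U'_\alpha\ne\emptyset$ form an r.e. set. It contains every root, since singletons are not reserved. List it effectively and without repetition as $\beta_1,\beta_2,\ldots$, and put
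$$W_0^\psi=D_{d(0)}=\emptyset,\qquad W_i^\psi=U'_{\beta_i},\quad D_{d(i)}=S_{\beta_i}\quad(i\ge1).$$

**Claim 5** *Each $\beta_i$ is a prefix of $W_i^\psi$, and the sets $W_i^\psi$ are pairwise distinct.*

PROOF. Let $\alpha=\beta_i$. If $\alpha$ is refuted, then $U'_\alpha=G_\alpha$, which has $\alpha$ as a prefix.

If $\alpha$ is not refuted, then it is final for $V_\alpha$. Since $S_\alpha\subseteq U'_\alpha\subseteq V_\alpha$, it is also final for $U'_\alpha$, and in particular a prefix of it. Moreover $U'_\alpha$ is not reserved, because it is either infinite or equal to one of the unreserved sets $V_{\alpha,s}$.

So refuted nodes receive distinct reserved sets. The other listed nodes receive unreserved sets, which are distinct because a set has at most one final node. Only the index 0 receives $\emptyset$. □

**Claim 6** $\mathcal L\subseteq\mathcal C_\psi$.

PROOF. The empty set and all reserved sets belong to $\mathcal C_\psi$. Let $L\in\mathcal L$ be nonempty and not reserved, and let $\alpha$ be its final node. As before, $V_\alpha=L$ and $\alpha$ is never refuted. If $L$ is finite, some $V_{\alpha,s}$ equals $L$ and is enumerated. If $L$ is infinite, infinitely many $V_{\alpha,s}$ have odd cardinality and are enumerated. In both cases $U'_\alpha=L$. □

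Claims 5 and 6 give clauses 1–4. The proof of Claim 3 gives clause 5, with $\beta_i$ in place of $\alpha_i$ and Claim 5 in place of (a). ∎

## 6 Summary

The inclusion $\mathbf{TxtEx}\subseteq\mathbf{Esd}$ rests on one fact. A learning machine determines a recursive set of binary strings in which every nonempty language that it identifies has a final node. That node is the language's index, and the finite set it codes is the discriminating set. The converse is a comparison of lengths of agreement among finitely many grammars. Reserving finite sets for the refuted nodes makes the numbering 1–1, as it is in the theorem of Freivalds, Kinber, and Wiehagen for functions.
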